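\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FLA}{\mathrm{FLA}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{On the Generalization Bound for Temporal Graph Learning:\\
A Correction and a Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cong, Kang, Tong and Mahdavi bound the error of GNN-based, RNN-based and
memory-based temporal graph models in terms of depth and feature-label
alignment. We show that their theorem is false for the unscaled logistic loss
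used in its proof. We repair it by rescaling the logit in the training loss,
and prove the repaired theorem by one perceptron argument and one gradient
estimate shared by all three architectures. The networks, initialization,
learning rate and error bound are unchanged. For smooth activations we also
keep the claimed width, quadratic in the sample size $N$. For ReLU and
LeakyReLU we need width $\tO(N^4)$ at fixed depth, and we show that for ReLU
the repaired statement fails even at width $N^3$.
\end{abstract}

\section{Introduction}

Temporal graph learning (TGL) makes predictions from a stream of timestamped
interactions, such as the clicks in a recommender system. Its basic models are
graph neural networks (GNNs), recurrent networks (RNNs), and networks that
store a memory block at each node.

Cong et al.~\cite[Theorem~1]{cong} state a common guarantee for these models.
After $N$ steps of stochastic gradient descent (SGD), the error should be
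$O(DRC/\sqrt N)$ plus deviation and non-stationarity terms. Here $R^2$ is the
feature-label alignment (FLA), and $C,D$ depend on the architecture. Their
proof has twenty-two lemmas. For each architecture in turn, it passes through
near-linearity, near-convexity, a regret bound and a random feature class.

The statement needs a correction. At width $m$ the initial outputs have order
$m^{-1/2}$, while the prescribed learning rate has order $m^{-1}$. A wide
network therefore keeps its initial predictions. Once the logit is rescaled,
there is a direct proof. The FLA supplies a point near the initialization.
Every mistake moves SGD toward this point, and all other steps together move
it only a little farther away.

\paragraph{Contributions.}
\begin{itemize}
\item (\emph{Correction}) Proposition~\ref{prop:false} refutes the original
statement for all three architectures. Theorem~\ref{thm:main} recovers its
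bound by changing one scalar in the loss.
\item (\emph{Proof}) Three lemmas prove Theorem~\ref{thm:main} for smooth GNNs
and RNNs. Three more cover stored memory and ReLU-type activations. We use no
result from the neural network literature.
\item (\emph{Limits}) For ReLU-type activations our width exceeds the one
claimed in~\cite{cong}. Proposition~\ref{prop:width} shows that the repaired
algorithm requires an increase.
\end{itemize}

\section{Related works and preliminaries}

\noindent\textbf{Generalization of wide networks.}
The proof in~\cite{cong} follows Cao and Gu~\cite{cao} and Zhu et
al.~\cite{zhu}. We know of no later proof for these three architectures. Our
potential argument goes back to Novikoff~\cite{novikoff}, and was developed for
two-layer networks in~\cite{ji,telgarsky}. The closest work is that of Chen et
al.~\cite{chen}, who observe that a constant linearization error in the logit
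suffices. They treat fully connected networks and import the linearization
estimate from~\cite{cao}.

We prove the gradient estimate directly, using the idea of Liu, Zhu and
Belkin~\cite{liu} that backpropagated vectors have small $\ell_\infty$ norm.
Here this needs only the randomness of the last layer, so shared weights cause
no difficulty. Lemma~\ref{lem:query} is standard Gaussian
conditioning~\cite{bolthausen}. Its Gram--Schmidt form and the counting of sign
changes in Lemma~\ref{lem:relu} follow Allen-Zhu, Li and Song~\cite{allen}.
The passage from mistakes to risk is that of~\cite{cesa,kuznetsov}, as
in~\cite{cong}.

\medskip\noindent\textbf{Notation and standard facts.}
We use the Euclidean norm for vectors, including the parameter vector
$\theta$, and the spectral norm for matrices. The symbols $O$ and $\lesssim$
hide absolute constants, and $\odot$ is the entrywise product. We use the
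Azuma--Hoeffding inequality and the following facts
\cite[Chapters~5, 7 and~8]{vershynin}.
\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of independent $\mathcal N(0,1/m)$
variables exceeds its mean by $t$ with probability at most $e^{-mt^2/2}$. An
$m\times p$ matrix of such variables has expected norm at most $1+\sqrt{p/m}$.
\item[(F2)] (Sudakov--Fernique) If centered Gaussian processes satisfy
$\E(Z_p-Z_q)^2\le\E(Z'_p-Z'_q)^2$ for all $p,q$, then $\E\sup Z\le\E\sup Z'$.
\item[(F3)] (Vapnik--Chervonenkis) For $m$ i.i.d.\ points in $\mathbb R^T$,
with probability at least $1-\delta$, every slab or halfspace has empirical
frequency within $O(\sqrt{(T+\log(1/\delta))/m})$ of its probability.
\end{itemize}

\section{Generalization of temporal graph learning methods}

\subsection{Problem setting}

The examples $(X_i,y_i)$, with $y_i=\pm1$, form an arbitrary random process
independent of the initialization. Write $\mathcal D_1^i$ for the first $i$
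examples and $f_i(\theta)$ for the output on $X_i$. All weights are initialized
independently from $\mathcal N(0,1/m)$. With $\psi(t)=\log(1+e^{-t})$, SGD
computes
\begin{equation}\label{eq:sgd}
\theta_i=\theta_{i-1}-\eta\,\nabla_\theta\,
\psi\big(\beta\,y_if_i(\theta_{i-1})\big),\qquad i=1,\dots,N,
\end{equation}
and returns $\widetilde\theta$ uniformly from $\theta_0,\dots,\theta_{N-1}$.
Algorithm~1 of~\cite{cong} leaves the training loss unnamed, and the proofs
there take $\beta=1$. Put
$\mathrm{loss}^{0-1}_i(\theta)=\mathbf 1\{y_if_i(\theta)<0\}$. The quantity to
be bounded is
\[
\err=\E\big[\mathrm{loss}^{0-1}_N(\widetilde\theta)\mid\mathcal D_1^{N-1}\big].
\]
Such conditional expectations keep the initialization fixed.

Each architecture consists of \emph{units} arranged in $k$ layers. A unit with
input $a$ computes
\begin{equation}\label{eq:unit}
z=Wa,\qquad h=\sigma(z)+\alpha h^-.
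\end{equation}
Here $\alpha\in\{0,1\}$, and $h^-$ is the state of the same node one layer
earlier, or zero in the first layer. The output is $f=\ip{v}{h^\out}$, where
$h^\out$ is the state of the last unit. The matrices $W$ and the vector $v$ are
trained. The embedding $E\in\mathbb R^{m\times d}$ below is not.

\medskip\noindent\textbf{GNN-based method.}
Here $k=L-1$. The unit of node $j$ in layer $\ell$ has $W=W^{(\ell)}$ and
$a=\sum_{j'}P_{jj'}h_{j'}^{(\ell-1)}$, where $h_{j'}^{(0)}=x_{j'}$ is a node
feature.

\medskip\noindent\textbf{RNN-based method.}
Here $k=L-1$. Step $\ell$ has $W=[W^{(1)}\ W^{(2)}]$ and
$a=(h^-,Ex_\ell)/\sqrt2$, where $x_\ell$ is an event feature.

\medskip\noindent\textbf{Memory-based method.}
Here $k=1$. Node $j$ stores a block $s_j$, initially $Ex_j$. Each iteration
processes an interaction between nodes $j,j'$ with edge feature $x_{jj'}$,
using $W=[W^{(1)}\ W^{(2)}\ W^{(3)}]$ and $a=(s_j,s_{j'},x_{jj'})/\sqrt3$. The
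result $h$, computed with the current weights, replaces $s_j$, and $s_{j'}$ is
updated symmetrically. Gradients are stopped at the stored blocks, so $a$ is
held fixed in the function $f_i(\cdot)$.

\subsection{Assumptions and main results}

\begin{assumption}
Features lie in the unit ball of $\mathbb R^d$, and $d\le m$.
\end{assumption}

\begin{assumption}
Let $\rho\ge1$. The activation is of one of two types.
\begin{itemize}
\item \emph{Smooth}: $\sigma(0)=0$, and $\sigma,\sigma'$ are $\rho$-Lipschitz.
In the memory-based method, $\sigma$ is $1$-Lipschitz.
\item \emph{Rectifier}: $\sigma(z)=\max(z,\nu z)$ with $0\le\nu<1$, and
$\sigma'(0):=\nu$.
\end{itemize}
\end{assumption}

The statement in~\cite{cong} asks only for Lipschitz continuity, but its
Lemma~21 restricts the proof to ReLU, LeakyReLU, Tanh and the sigmoid, centered
as in~\cite{zhu}. All four are covered here.

\begin{assumption}
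The aggregation weights $P_{jj'}$ are nonnegative, with row sums at most
$\tau$, where $\tau\ge1$.
\end{assumption}

\begin{assumption}\label{ass:delta}
The discrepancy $\Delta$ is the supremum, over models, of
\[
\Big|\frac1N\sum_{i=1}^N\Big(
\E[\mathrm{loss}^{0-1}_i(\theta_{i-1})\mid\mathcal D_1^{i-1}]
-\E[\mathrm{loss}^{0-1}_N(\theta_{i-1})\mid\mathcal D_1^{N-1}]\Big)\Big|.
\]
\end{assumption}

\begin{definition}
Let $J$ have rows $\nabla f_i(\theta_0)$, $1\le i\le N$. When $JJ^\top$ is
invertible, $\FLA=y^\top(JJ^\top)^{-1}y$. This is the least value of $\|w\|^2$
subject to $Jw=y$.
\end{definition}

The constants and the learning rate are those of~\cite{cong}:
\[
(C,D)=\begin{cases}
\big(((1+3\rho)\tau)^{L-1},\,L\big)&\text{GNN},\\
\big((1+3\rho/\sqrt2)^{L-1},\,L\big)&\text{RNN},\\
(\rho,\,4)&\text{memory},
\end{cases}
\qquad\qquad \eta=\frac{R}{mC\sqrt{2N}}.
\]
The original claim is inequality~\eqref{eq:main} below with $\beta=1$, for all
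widths above $O(N^2/L^2)\log(1/\delta)$. It fails for $\delta=1/e$ and large
$N$, however the width threshold is chosen.

\begin{proposition}\label{prop:false}
Take $\beta=1$, $L=2$, $\rho=\tau=1$, any of the three methods and any of the
four activations. For every $N$ there are i.i.d.\ data, so that $\Delta=0$,
with the following property. For all large $m$, with probability at least
$0.48$, we have $\FLA=O(1)$, and yet $\err\ge1/2$ for every $R\le\sqrt N$.
\end{proposition}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds. Fix
$\delta\in(0,1/e]$, $R>0$ and $N$, and put
\[
\eps=\frac{RC}{\sqrt N},\qquad \Lambda=\log\frac{1+1/\eps}{\delta},\qquad
\beta=C\sqrt{m\Lambda}.
\]
Suppose that
\begin{equation}\label{eq:width}
m\ge c\,(N^2/D^2+C^4)\log(1/\delta),
\end{equation}
where $C^4$ may be omitted if $R\ge1$. For a rectifier, suppose also that
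\begin{equation}\label{eq:reluwidth}
m\ge c\,K^{2D}N^4\log^4(mn/\delta),\qquad K=32/(1-\nu),
\end{equation}
where $n$ bounds the number of nodes in a GNN input, and $n=1$ for the other
methods. Then, with probability at least $1-\delta$ over the initialization and
the data, $\FLA\le R^2$ implies
\begin{equation}\label{eq:main}
\err\le O\Big(\frac{DRC}{\sqrt N}\Big)
+O\Big(\sqrt{\frac{\log(1/\delta)}N}\Big)+\Delta.
\end{equation}
\end{theorem}

The theorem is proved in Appendices~\ref{app:core}--\ref{app:relu}, and the
propositions in Appendix~\ref{app:counter}.

\subsection{Discussion of the bound: insights and limitations}

\paragraph{Dependency on the logit scale.}
Lemma~5 of~\cite{cong} compares SGD with points within $R/\sqrt m$ of the
initialization. The comparison point constructed later is placed only within
$O(\sqrt{\FLA})$. In~\cite{cao} these scales agree because the output carries a
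factor $\sqrt m$. Our $\beta$ restores that factor. The further factor
$C\sqrt\Lambda$ keeps the constants in~\eqref{eq:main} absolute, with no hidden
logarithm.

\paragraph{Dependency on FLA.}
We read ``$R=O(\sqrt{\FLA})$'' as an upper bound on $\sqrt{\FLA}$ fixed before
training. Otherwise $\eta$ would depend on future examples, including the test
example.

\paragraph{Dependency on width.}
For smooth activations and $R\ge1$, condition~\eqref{eq:width} is the width
claimed in~\cite{cong}. For rectifiers we do not reach that width, and
Theorem~\ref{thm:main} would be false with it, as small $\eps$ in the next
statement shows.

\begin{proposition}\label{prop:width}
Take the ReLU GNN with $L=2$, $\rho=\tau=1$, $\delta=1/e$ and $m=N^3$. Fix
$\eps>0$ and put $R=\eps\sqrt N/C$. Let $\beta$ be as in
Theorem~\ref{thm:main}, or let $\beta=\sqrt m$. There are i.i.d.\ data for
which, with probability tending to one as $N\to\infty$, we have $\FLA\le R^2$
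and $\err\ge1/4-o(1)$.
\end{proposition}

We do not claim that~\eqref{eq:reluwidth} is optimal.

\section{Conclusion}

With a rescaled logit, the FLA bound for TGL is a perceptron mistake bound.
Depth enters through a single layer recursion, and width serves to keep the
gradients within $O(1/R)$ of their initial values. The rescaling cannot be
omitted, and neither can an increase in width for ReLU.

\appendix
\bigskip\noindent\textbf{Organization.}
Appendix~\ref{app:core} contains the argument common to all cases and settles
smooth GNNs and RNNs. Appendix~\ref{app:memory} adds stored memory,
Appendix~\ref{app:relu} adds rectifiers, and Appendix~\ref{app:counter} gives
the counterexamples.

\section{Generalization bound of GNN-based and RNN-based methods}
\label{app:core}

\subsection{Proof sketch and parameters}

Lemma~\ref{lem:mistake} bounds the number of mistakes when gradients are stable
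and initial outputs are small. Lemmas~\ref{lem:grad} and~\ref{lem:init} supply
these two properties.

We may assume $\eps\le1/D$, since otherwise~\eqref{eq:main} is trivial. If
$R\ge1$, this gives $C^4\le N^2/D^4$, which is why $C^4$ may then be omitted.
For an absolute constant $c_0\ge1$ chosen below, put
\[
b=c_0C\sqrt{\Lambda/m},\qquad \lambda=\eta\beta,\qquad \omega=10bR,\qquad
B=\{\theta:\|\theta-\theta_0\|\le\omega\}.
\]
Substitution gives
\begin{equation}\label{eq:param}
\lambda c_0C^2\le b,\qquad bR^2/\lambda=\sqrt2\,c_0\eps N,\qquad
\beta b\ge\Lambda\ge\max\{1,\log(1/\eps)\}.
\end{equation}
Since $\eps\Lambda\le2\log(1/\delta)$, we have
$\omega^2\le200c_0^2N\log(1/\delta)/(Dm)$. Also $(RC)^2\le N/D^2$ and
$D\lesssim C$. Hence~\eqref{eq:width} gives
\begin{equation}\label{eq:small}
\omega+RC\omega\lesssim c_0/\sqrt c,\qquad N\lesssim m/c,\qquad
C^2\log(m/\delta)\lesssim m.
\end{equation}
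We choose $c$ last, and large. In particular, $\omega\le0.1$.

For rectifiers, gradients are defined by the chain rule with $\sigma'(0)=\nu$.
They can still be integrated along segments, because a Lipschitz function of one
variable has derivative zero almost everywhere on its zero set.

\subsection{Useful lemmas}

\begin{lemma}[Mistake bound]\label{lem:mistake}
Let $\FLA\le R^2$, and let $r_i\ge0$ satisfy $\sum_ir_i\le b\eps N$. Suppose
that whenever $\theta_0,\dots,\theta_{i-1}\in B$, every $\theta\in B$ satisfies
\begin{equation}\label{eq:hyp}
\|\nabla f_i(\theta)\|^2\le c_0C^2,\qquad
\|\nabla f_i(\theta)-\nabla f_i(\theta_0)\|\le\frac1{24R},\qquad
|f_i(\theta_0)|\le b+r_i.
\end{equation}
Then $\sum_i\mathrm{loss}^{0-1}_i(\theta_{i-1})\le18c_0\eps N$.
\end{lemma}

\begin{proof}
Choose $w$ with $Jw=y$ and $\|w\|\le R$, and let $\theta^*=\theta_0+4bw$.
Assume $\theta_0,\dots,\theta_{i-1}\in B$. Write $g=y_i\nabla f_i(\theta_{i-1})$
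and $t=y_if_i(\theta_{i-1})$. The update is $\theta_i=\theta_{i-1}+\lambda qg$,
where $q=1/(1+e^{\beta t})$.

By~\eqref{eq:hyp}, $\ip gw\ge23/24$. Integrating the gradient from $\theta_0$
to $\theta_{i-1}$ gives
\[
\ip g{\theta_{i-1}-\theta_0}\le t+|f_i(\theta_0)|+\frac\omega{12R}
\le t+\frac{11b}6+r_i.
\]
Thus $\ip g{\theta^*-\theta_{i-1}}\ge2b-t-r_i$. Since $\lambda\|g\|^2\le b$,
expanding the square yields
\[
\|\theta_i-\theta^*\|^2-\|\theta_{i-1}-\theta^*\|^2
\le\lambda q(2t-3b)+2\lambda r_i.
\]
On a mistake, $q(2t-3b)\le-3b/2$. On every step, \eqref{eq:param} gives
\[
q(2t-3b)\le2(t-b)_+e^{-\beta t}\le e^{-\beta b}/\beta\le\eps b.
\]
Let $N_i$ count the mistakes in the first $i$ steps. Summing, we get
\[
\|\theta_i-\theta^*\|^2+\tfrac32\lambda bN_i
\le16b^2R^2+3\lambda b\eps N\le19b^2R^2.
\]
Hence $\|\theta_i-\theta_0\|\le(\sqrt{19}+4)bR\le\omega$, which continues the
induction. At $i=N$ we obtain $N_N\le\frac{38}3bR^2/\lambda\le18c_0\eps N$.
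\end{proof}

From now on, a subscript $0$ on a network quantity denotes its value at
$\theta_0$. For given $i$ and $\theta$, let $\chi$ be the maximum of
$\|\sigma'(z)-\sigma'(z_0)\|$ over the units of $f_i$.

\begin{lemma}[Gradients]\label{lem:grad}
With probability at least $1-\delta/5$, each of $W_0^{(\ell)},v_0,E$ has norm
at most $2.4$, and for all $i$, all $\theta\in B$ and all units,
\begin{gather*}
\|h^\out\|,\ \|\nabla f_i(\theta)\|\le c_1C,\qquad
\rho\|z-z_0\|\lesssim C\omega,\\
\|\nabla f_i(\theta)-\nabla f_i(\theta_0)\|
\lesssim C\Big(\omega+\chi\sqrt{\log(m/\delta)/m}\Big).
\end{gather*}
For the memory-based method these bounds hold whenever $\|a\|\le3$. The
constants, including $c_1\ge3$, are absolute and do not depend on $c_0$.
\end{lemma}

\begin{proof}
By (F1), the bound $2.4$ fails with probability at most
$(D+2)e^{-0.08m}\le\delta/10$. When it holds, the same norms are at most $2.5$
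on $B$. Set $\tau=1/\sqrt2$ for the RNN and $\tau=1$ for memory, and let
$\Gamma=1+2.5\rho\tau$. For the GNN and the RNN, $\Gamma^k\le0.9^kC$. Hence
$k^2\Gamma^k\lesssim C$ in all three cases.

Let a dot denote the derivative in a fixed parameter direction of length one.
From~\eqref{eq:unit},
\begin{equation}\label{eq:dot}
\dot z=\dot Wa+W\dot a,\qquad \dot h=\sigma'(z)\odot\dot z+\alpha\dot h^-.
\end{equation}
The largest $\|h\|$ in a layer is at most $\Gamma$ times that in the previous
layer, plus $O(\Gamma)$ from the features. The largest $\|\dot h\|$ obeys the
same recursion with $\rho\max\|a\|$ in place of $O(\Gamma)$. Since $\Gamma>2$,
in layer $\ell$ we get
\[
\|h\|,\ \rho\|a\|\lesssim\Gamma^\ell,\qquad
\|\dot h\|,\ \rho\|\dot a\|,\ \rho\|\dot z\|\lesssim\ell\Gamma^\ell.
\]
By integration, $\|h-h_0\|$, $\rho\|a-a_0\|$ and $\rho\|z-z_0\|$ are
$O(\omega\ell\Gamma^\ell)$. Since
$\dot f=\ip{\dot v}{h^\out}+\ip v{\dot h^\out}$, this proves the first line of
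the lemma. It also gives
\[
\dot f-\dot f_0=\ip{v_0}{\dot h^\out-\dot h_0^\out}+O(C\omega).
\]

Subtracting the two instances of~\eqref{eq:dot}, we find
\begin{align*}
\dot h-\dot h_0&=\sigma'(z_0)\odot W_0(\dot a-\dot a_0)
+\alpha(\dot h^--\dot h_0^-)+e,\\
e&=(\sigma'(z)-\sigma'(z_0))\odot\dot z
+\sigma'(z_0)\odot\big(\dot W(a-a_0)+(W-W_0)\dot a\big).
\end{align*}
Unrolling this linear recursion gives
$\dot h^\out-\dot h_0^\out=\sum_{\text{units}}Me$, where $M$ is the Jacobian at
$\theta_0$ of $h^\out$ with respect to the unit's state. The maps entering a
unit have total norm at most $\Gamma$, so
$\sum_{\text{layer }\ell}\|M\|\le\Gamma^{k-\ell}$. For a unit in layer $\ell$,
Cauchy--Schwarz gives
\begin{equation}\label{eq:source}
|\ip{v_0}{Me}|\lesssim
\ell\Gamma^\ell\big(\chi\|M^\top v_0\|_\infty+\omega\|M\|\big).
\end{equation}

The matrices $M$ do not depend on $v_0$, on $\theta$ or on the direction. (For
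memory, $M=I$.) Condition on them. Each coordinate of $M^\top v_0$ is a centered
Gaussian of variance at most $\|M\|^2/m$. So
$\sum_{\text{layer }\ell}\|M^\top v_0\|_\infty$ has mean at most
$\Gamma^{k-\ell}\sqrt{2\log(2m)/m}$, and it is $\Gamma^{k-\ell}$-Lipschitz in
$v_0$. By (F1), with probability at least $1-\delta/10$ it is
$O(\Gamma^{k-\ell}\sqrt{\log(m/\delta)/m})$ for all $Nk\le m^2$ pairs
$(i,\ell)$. Now sum~\eqref{eq:source} over the units and use
$k^2\Gamma^k\lesssim C$.
\end{proof}

Fix $c_0=5c_1^2$. Let $\bar f_i=\ip{v_0}{\bar h_i}$ be the $i$th output of the
\emph{untrained run}, which processes the same data with $\eta=0$. For the GNN
and the RNN, $\bar f_i=f_i(\theta_0)$. Define
\[
r_i=(|\bar f_i|-b/2)_+\,\mathbf 1\{\|\bar h_i\|\le c_1C\}.
\]

\begin{lemma}[Initial outputs]\label{lem:init}
With probability at least $1-\delta/5$, $\sum_ir_i\le b\eps N$.
\end{lemma}

\begin{proof}
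The vector $\bar h_i$ is independent of $v_0$. Given $\bar h_i$ of norm at most
$c_1C$, the output $\bar f_i$ is a centered Gaussian with standard deviation at
most $u=b/(5\sqrt\Lambda)$. Hence
$\E r_i\le ue^{-b^2/(8u^2)}\le be^{-\Lambda}/5\le b\eps\delta/5$. Apply
Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for smooth GNNs and RNNs}
\label{app:finish}

For a smooth activation, $\chi\le\rho\max\|z-z_0\|\lesssim C\omega$. By
Lemma~\ref{lem:grad} and~\eqref{eq:small}, on $B$ we have
\[
R\,\|\nabla f_i(\theta)-\nabla f_i(\theta_0)\|
\lesssim RC\omega\Big(1+C\sqrt{\log(m/\delta)/m}\Big)\lesssim1/\sqrt c.
\]
For large $c$ this is the second condition in~\eqref{eq:hyp}. The other two
follow from Lemma~\ref{lem:grad} and the definition of $r_i$. By
Lemmas~\ref{lem:mistake} and~\ref{lem:init}, there are at most $18c_0\eps N$
mistakes if $\FLA\le R^2$.

Given the initialization, the variables
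$\E[\mathrm{loss}^{0-1}_i(\theta_{i-1})\mid\mathcal D_1^{i-1}]
-\mathrm{loss}^{0-1}_i(\theta_{i-1})$ are martingale differences bounded by
one. By Azuma--Hoeffding, their sum is at most $\sqrt{2N\log(5/\delta)}$ with
probability at least $1-\delta/5$. Assumption~\ref{ass:delta} now gives
\[
\err\le18c_0\frac{RC}{\sqrt N}+\sqrt{\frac{2\log(5/\delta)}N}+\Delta,
\]
which implies~\eqref{eq:main}.\qed

\section{Generalization bound of the memory-based method}\label{app:memory}

Stored blocks depend on the initialization and on the training history. We
must check that they stay bounded and that $f_i(\theta_0)$ stays close to
$\bar f_i$.

\subsection{Useful lemmas}

\begin{lemma}[Adaptive inputs]\label{lem:query}
Let $W_0$ have at least $T$ columns and independent $\mathcal N(0,1/m)$
entries, and let $Y$ be independent of $W_0$. Suppose that each $a_t$,
$t\le T$, is a function of $Y$ and $W_0a_1,\dots,W_0a_{t-1}$. Then there is a
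matrix $Q$ with $T$ orthonormal columns, whose span contains every $a_t$, such
that $\Xi=W_0Q$ has independent $\mathcal N(0,1/m)$ entries and is independent
of $Y$.
\end{lemma}

\begin{proof}
Apply Gram--Schmidt to $a_1,\dots,a_T$. When $a_t$ lies in the span of the
previous columns, choose the new column $q_t$ by a fixed rule. Then $q_t$ is
determined by $Y$ and $W_0q_1,\dots,W_0q_{t-1}$. Given these, induction and
rotation invariance show that $W_0$ restricted to
$\{q_1,\dots,q_{t-1}\}^\perp$ keeps its Gaussian law. So $W_0q_t$ has
conditional law $\mathcal N(0,I/m)$.
\end{proof}

\begin{lemma}[Memory]\label{lem:memory}
With probability at least $1-\delta/5$, the following holds for all $i$. If
$\|E\|\le2.4$ and $\theta_0,\dots,\theta_{i-1}\in B$, then the input $a$ of
$f_i$ and the vector $\bar h_i$ have norm at most $3$, and
$|f_i(\theta_0)-\bar f_i|\le b/2$.
\end{lemma}

\begin{proof}
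Execute the untrained run first, and then the trained run. Since gradients are
stopped, they access $W_0$ only through $T=4N$ products $W_0a$. Apply
Lemma~\ref{lem:query} with $Y=(\text{data},E,v_0)$. By (F1)
and~\eqref{eq:small}, $\|\Xi\|\le1.05$ with probability at least
$1-\delta/10$. Then $W_0$ has norm at most $1.05$ on the span of all inputs.

While the weights remain in $B$, all blocks have norm at most $3$, and
corresponding blocks in the two runs differ by at most $20\omega$. This holds
initially. It gives $\|a\|\le\sqrt{19/3}$ and
$\|a-\bar a\|\le20\omega\sqrt{2/3}$, where $\bar a$ is the input in the
untrained run. It is therefore preserved by an update, because
\[
(1.05+\omega)\sqrt{19/3}\le3,\qquad
1.05\cdot20\omega\sqrt{2/3}+\omega\sqrt{19/3}\le20\omega.
\]

At iteration $i$, write $\bar a=Q\bar p$. Then
\[
|f_i(\theta_0)-\bar f_i|\le\sup_{\|p-\bar p\|\le20\omega}|Z_p|,\qquad
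Z_p=\ip{v_0}{\sigma(\Xi p)-\sigma(\Xi\bar p)}.
\]
The vector $\bar p$ is determined by the data, $E$ and $\Xi$, so $v_0$ is
independent of $(\Xi,\bar p)$. Condition on this pair. By (F2), comparison with
$1.05\ip\xi{p-\bar p}/\sqrt m$ for a standard Gaussian $\xi\in\mathbb R^T$
gives $\E\sup(\pm Z_p)\le21\omega\sqrt{T/m}$. Both suprema are
$21\omega$-Lipschitz in $v_0$. By (F1), with probability at least
$1-\delta/10$, for all $i$,
\[
\sup|Z_p|\lesssim bR\sqrt{\frac{N+\log(1/\delta)}m}\lesssim\frac b{\sqrt c}.
\]
The last step uses $R^2\le N/D^2$ and~\eqref{eq:width}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for smooth memory-based models}

Whenever $\theta_0,\dots,\theta_{i-1}\in B$, Lemma~\ref{lem:memory} makes
Lemma~\ref{lem:grad} applicable to $f_i$ and gives $|f_i(\theta_0)|\le b+r_i$.
The proof in Appendix~\ref{app:finish} now applies unchanged.\qed

\section{Generalization bound with rectifiers}\label{app:relu}

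Smoothness was used only to bound $\chi$. For a rectifier, we count the
coordinates of $z$ that change sign.

\subsection{A useful lemma}

\begin{lemma}[Sign changes]\label{lem:relu}
Assume~\eqref{eq:reluwidth}. Outside an event of probability $\delta/5$, the
norm bounds $2.4$ of Lemma~\ref{lem:grad} imply $\chi^2\le(2t+\zeta)m$ for all
$i$ and all $\theta\in B$, where
\[
t=(K^k\omega)^{2/3},\qquad \zeta=O\Big(\sqrt{(N+D+\log(mn/\delta))/m}\Big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:query}, each unit has $z_0=\Xi p$ with $\|p\|=\|a_0\|$ and
$\Xi$ an $m\times T$ Gaussian matrix. Here $T=1$ for the GNN, $T=k$ for the RNN
and $T=4N$ for memory. Apply (F3) to the rows of $\Xi$, apply (F1) to
$\|\Xi^\top\mathbf 1\|/\sqrt m$, and take a union bound over at most $NnD$
units. With probability at least $1-\delta/5$, in every unit with $a_0\ne0$ the
coordinates of $\sqrt m\,z_0/\|a_0\|$ have two properties. Their average is at
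least $-\zeta$, and the fraction of them in any interval is within $\zeta$ of
its standard normal probability.

Put $\mu(h)=\ip{\mathbf 1}h/\sqrt m$, so that $\mu(h)\le\|h\|$.
By~\eqref{eq:reluwidth}, $\zeta\le(1-\nu)/80$. We have
$\sigma(z)=\nu z+(1-\nu)z_+$, and a standard normal exceeds $1$ with
probability more than $0.15$. Hence
\[
\mu(\sigma(z_0))\ge\big((1-\nu)(0.15-\zeta)-\zeta\big)\|a_0\|\ge4\|a_0\|/K.
\]
We claim that in layer $\ell$,
\[
\|a-a_0\|\le K^{\ell-1}\omega\|a_0\|,\qquad
\|h-h_0\|\le K^\ell\omega\,\mu(h_0).
\]
The first bound is trivial for $\ell=1$. In any layer it implies
\[
\|z-z_0\|\le\omega\|a_0\|+2.5\|a-a_0\|\le4K^{\ell-1}\omega\|a_0\|
\le K^\ell\omega\,\mu(\sigma(z_0)).
\]
Adding the inductive bound for the residual term gives the second bound. This
in turn gives the first bound in the next layer, because $\mu$ is linear and
the aggregation weights are nonnegative. The claim follows.

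In particular, $\|z-z_0\|\le t^{3/2}\|a_0\|$. If $a_0=0$, no sign changes.
Otherwise put $u=t\|a_0\|/\sqrt m$. At most $(t+\zeta)m$ coordinates of $z_0$
lie in $[-u,u]$, and at most $tm$ coordinates of $z-z_0$ lie outside it. At
every other coordinate $\sigma'$ is unchanged, and it never changes by more
than one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for rectifiers}

Put $A=N\log(m/\delta)$. Since $(RC)^2\le N$, Lemmas~\ref{lem:grad}
and~\ref{lem:relu} give
\[
R\,\|\nabla f_i(\theta)-\nabla f_i(\theta_0)\|
\lesssim RC\omega+\sqrt{At+A\zeta}.
\]
As $\omega^2\lesssim A/m$, condition~\eqref{eq:reluwidth} gives
$(At)^3\lesssim K^{2D}A^4/m\le1/c$. It also gives $(A\zeta)^2\lesssim1/c$. So
the second condition in~\eqref{eq:hyp} holds for large $c$. The rest of the
proof, including Lemma~\ref{lem:memory}, is unchanged. In total we have
excluded at most five events, each of probability at most $\delta/5$.\qed

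\section{Counterexamples}\label{app:counter}

Both examples use $f(x)=\ip v{\sigma(Wx)}$, which is the GNN with $L=2$ on an
isolated node with a self-loop. They play no part in the proof of
Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:false}}

Let every label be $+1$. Draw $x$ uniformly from the points $(e_0+e_j)/\sqrt2$,
$1\le j\le100N^2$, where the $e_j$ are orthonormal. With probability at least
$0.99$ the $N$ inputs are distinct. Fix such inputs and let $m\to\infty$.

Put $\sigma_*=\sigma$ for a rectifier and $\sigma_*(z)=\sigma'(0)z$ otherwise.
Let $\xi_i=\ip\xi{x_i}$ for a standard Gaussian vector $\xi$. By the law of
large numbers, in probability,
\[
(JJ^\top)_{ij}\to\E[\sigma_*(\xi_i)\sigma_*(\xi_j)]
+\ip{x_i}{x_j}\,\E[\sigma_*'(\xi_i)\sigma_*'(\xi_j)].
\]
By symmetry the limit is $pI+q\mathbf 1\mathbf 1^\top$, with $p,q$ independent
of $N$. Conditioning on $\ip\xi{e_0}$ writes both expectations as means of
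squares, the second of them positive, so $q>0$. Cauchy--Schwarz and
$\ip{x_i}{x_j}=1/2$ give $p>0$. Thus $\FLA\to N/(p+qN)<1/q$.

With probability tending to one, gradients are $O(1)$ within distance one of
$\theta_0$. Since $\eta\le1/m$, training changes every output by $O(N/m)$. At
each of the finitely many inputs, the initial value of $\sqrt m f(x)$ tends in
law to a nondegenerate Gaussian. So, with probability tending to one, no
prediction ever changes. By the symmetry $v_0\mapsto-v_0$, the initial model
errs on at least half of the inputs with probability at least $1/2$. The
conclusion therefore holds with probability at least $0.49-o(1)$.

The RNN with $L=2$ is the same network on the inputs $Ex/\sqrt2$, whose Gram
matrix tends to half of the original one. The memory-based model, on
interactions between new nodes with zero features, is the same network on the
inputs $x/\sqrt3$. The argument applies to both.\qed

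\subsection{Proof of Proposition~\ref{prop:width}}

Let $\phi=A/N$, where $A$ is a large constant depending on $\eps$. Take $y$
uniform and $x=(1/2,\,y\phi,\,\xi)$, with $\xi$ uniform on the sphere of radius
$1/m$ in $\mathbb R^N$. Rescale the $j$th neuron to
$(u_j,w_j)=\sqrt m\,(v_j,W_j)$, and put
\[
F(x)=\sqrt m\,f(x)=m^{-1/2}\sum_ju_j\sigma(\ip{w_j}x).
\]
All estimates below hold with probability tending to one. The symbol $\tO$
hides powers of $\log N$ and constants depending on $\eps$.

\medskip\noindent\textbf{The FLA is small.}
Let $I_y$ be the set of neurons that initially satisfy
$|w_{j1}|/2+\|w_j\|/m<y\phi w_{j2}$. They are active exactly on the inputs with
label $y$. Membership has probability $\gtrsim\phi$ and is independent of
$v_j$, so $V_y=\sum_{j\in I_y}v_j^2\gtrsim\phi$. The direction with entries
$\dot W_{j1}=2yv_j/V_y$ for $j\in I_y$, and zeros elsewhere, solves $Jw=y$ with
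squared norm $O(1/\phi)$. The inputs are almost surely linearly independent,
and hence so are the rows of $J$. Thus $\FLA\lesssim N/A$, and $\FLA\le R^2$
for large $A$.

\medskip\noindent\textbf{Each step shifts all outputs almost equally.}
In the rescaled coordinates, step $i$ adds $\gamma q_iy_i\nabla F(x_i)$. Here
$\gamma=\eta\beta\sqrt m$ is a positive constant, and $q_i$ is the weight $q$
from Lemma~\ref{lem:mistake}. A step changes each coordinate by at most
$\gamma/\sqrt m$ times the largest absolute coordinate. So all coordinates stay
$\tO(1)$ and move by $\tO(N^{-1/2})$ in total. Also
$\ip{w_j}x=w_{j1}/2+\tO(1/N)$.

By (F3), all but a fraction $\tO(N^{-1/2})$ of the neurons are therefore always
active or always inactive. Hence $\nabla F(x)$ stays within $\tO(N^{-1/4})$ of
the initial gradient $g$ at the point $(1/2,0,0)$, and $\|g\|^2\to1/4$. It
follows that, at every input, step $i$ changes $F$ by
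\begin{equation}\label{eq:shift}
\gamma q_iy_i\big(\|g\|^2+\tO(N^{-1/4})\big).
\end{equation}
Initially $F=\tO(\sqrt N)$. With $S_i=\gamma\sum_{i'\le i}q_{i'}y_{i'}$, we get
$F=\|g\|^2S_i+\tO(N^{3/4})$ after step $i$. Once $|S_i|$ exceeds a suitable
$\tO(N^{3/4})$, the output has the sign of $S_i$ and size at least $N^{3/4}$. A
step that increases $|S_i|$ then has weight $\exp(-\Omega(N^{3/4}))$. Thus
$\max_i|S_i|=\tO(N^{3/4})$.

\medskip\noindent\textbf{The two classes receive almost equal outputs.}
Step $i$ adds $\gamma q_iy_i\sigma(\ip{w_j}{x_i})/\sqrt m$ to $u_j$. The factor
$\sigma(\cdot)$ is constant up to $\tO(N^{-1/2})$, so the bound on $S_i$ shows
that $u_j$ moves by $\tO(N^{-3/4})$. The same argument bounds the movement of
$w_{j1}$ over any run of steps during which neuron $j$ is active. The neuron is
active when $w_{j1}$ lies above an interval of length $\tO(1/N)$ around zero,
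and it does not move when $w_{j1}$ lies below it. Splitting the trajectory at
its first and last visits to this interval shows that $w_{j1}$ also moves by
$\tO(N^{-3/4})$ in total.

By (F3), only a fraction $\tO(N^{-3/4})$ of the neurons have activity different
from that given by the initial sign of $w_{j1}$. Each $w_{j2}$ moves by
$\tO(N^{-3/2})$. Therefore, for $|x_2|\le\phi$,
\[
\frac{\partial F}{\partial x_2}
=m^{-1/2}\sum_ju_jw_{j2}\,\sigma'(\ip{w_j}x)
\]
is within $\tO(N^{3/4})$ of the initial value of
$m^{-1/2}\sum_ju_jw_{j2}\mathbf 1\{w_{j1}>0\}$, which is $\tO(1)$. The
component $\xi$ changes $F$ by $\tO(1/N)$. So the outputs of any iterate at any
two inputs differ by $\tO(N^{-1/4})$.

An iterate whose output has a constant nonzero sign has error $1/2$. Any other
iterate has $F=o(1)$ at all inputs. Its next step then has weight $1/2+o(1)$,
and by~\eqref{eq:shift} the next iterate has the constant sign of that step's
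label. So at least one of any two consecutive iterates has error $1/2$, and
$\err\ge1/4-o(1)$.\qed

\end{document}
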